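# The Price of No Subsidy in Electric Vehicle Charging with Day-Ahead Reservations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much welfare a charging station can recover in real time if it honors day-ahead reservations and never makes a net payment to an electric vehicle (EV). Su, Ju, Moura, and Sastry proposed constrained efficiency as the benchmark for this problem and showed that it conflicts with incentive compatibility. We quantify the conflict when at least $k$ of the $N$ ports are left unreserved in each of $T$ slots. For $k=0$, no such incentive-compatible mechanism guarantees more than a $2^{-\lfloor T/4\rfloor}$ fraction of the benchmark. When $k^2\gg N\log(NT)$ and $kT\gg N$, the optimal fraction is $(1+o(1))/\Lambda$, where $(\Lambda-1)e^\Lambda=(N-k)/k$. In this limit, withholding 10% of the ports secures 47.6% of the benchmark. The optimum is attained by posted prices with random trade-in credits, offered in random order after a short survey. The mechanism needs no prior and allows arbitrary valuations. If sessions may be interrupted, $T\ge N^2$, and $k$ is at least a large constant times $\log T$, we determine the optimal approximation ratio to be $\Theta(\log(2N/k)+N\log T/k^2)$.

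## I. Introduction

### A. Background

A driver who books a charging session a day ahead may want a different one when the day arrives. Su et al. [1] study the resulting real-time market. They ask for a mechanism that is incentive-compatible, individually rational, and budget-balanced, and that has two further properties. *Reservation awareness* says that no EV does worse than by keeping her booking. *No subsidy* says that no EV receives more money than she paid, which removes the profit from speculative bookings.

These two properties limit the allocations that the operator may choose, and the best permitted allocation is called *constrained efficient*. It is shown in [1] that incentive-compatible mechanisms cannot always find it. The authors therefore recommend posted prices. These satisfy all five properties, but their welfare bound requires the day-ahead allocation to be nearly efficient already.

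This leaves open what the five properties allow when valuations really change. Improving the schedule depends on EVs being flexible, and the operator cannot pay for flexibility beyond a refund. An EV who admits that she would accept her second choice risks being given it.

### B. Mechanisms with Subsidies

Truthful, budget-balanced reallocation with efficiency guarantees has been studied for double auctions [2], combinatorial exchanges [3], and large markets with several kinds of goods [4]. These mechanisms pay sellers according to market conditions or their value distributions. The payment can exceed what the seller originally paid, so they violate no subsidy.

### C. Mechanisms without Subsidies

For agents who hold and want one object, strategy-proof mechanisms that protect existing tenants are known both without payments [5] and with payments to an authority [6]. They do not address welfare approximation for bundles. The manipulation behind our lower bounds, hiding acceptable options, is familiar from [7] and from delegated project choice [8], [9].

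Two of our tools come from earlier work. The first is a random threshold with density proportional to $1/\theta$, together with the matching equal-revenue distribution, from robust pricing [10], [11]. The second is exponential pricing for online allocation [12]–[14]. Our price update, rough estimate of the value scale, and argument that stock does not run out are closest to those of Ghuge, Singla, and Wang [14]. In those works the seller starts with all the capacity. Here, almost all of it may belong to EVs who cannot be bought out.

### D. Proposed Mechanism

We propose to withhold a few ports from the day-ahead market and to replace cash compensation by a credit toward another session. Our contributions are as follows, with proofs in the Appendix.

1. We give a prior-free posted-price mechanism with all five properties. When $k$ is at least a large constant times $\log(NT)$, it recovers a guaranteed share of the constrained-efficient *improvement* over the day-ahead allocation, however much valuations change.
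2. We prove that this share is asymptotically optimal among all mechanisms, including the leading constant, when $k^2\gg N\log(NT)$ and $kT\gg N$.
3. We show that spare ports are necessary. Without them the approximation ratio is exponential in $T$. For interruptible sessions and $N^2\le T\le N^{O(1)}$, a ratio of $O(\log N)$ is possible if and only if $k=\Omega(\sqrt N)$.

**Remark 1.** As in [1], incentive compatibility concerns the real-time market. Our guarantee holds for every day-ahead outcome that leaves $k$ ports unreserved, so it needs no assumption about day-ahead bidding.

## II. System Model

### A. Formal Definitions

***Goods and Bundles:*** There are $N$ ports and $T$ slots. The family $\mathbb T$ of bundles consists of subsets of $[T]$ and contains $\emptyset$ and every interval. In the *contiguous* model of [1] it contains nothing else. In the *interruptible* model it contains every subset. Our results hold for every such family unless stated otherwise. An allocation $(x_i)$ is *feasible* if each slot lies in at most $N$ of its bundles.

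***Consumers:*** Each of $n$ EVs has a private real-time valuation $v_i:\mathbb T\to\mathbb R_+$ with $v_i(\emptyset)=0$. Her utility is $v_i(x_i)-p_i$, where $x_i$ is her final bundle and $p_i$ is her total payment over both markets.

***Day-Ahead Outcome:*** EV $i$ holds a possibly empty reservation $x_i^0$, bought for $p_i^0\ge0$. The operator knows both. The EV's guaranteed utility is $g_i=v_i(x_i^0)-p_i^0$. The unreserved capacity of slot $t$ is
$$s_t=N-|\{i:t\in x_i^0\}|.$$
The outcome has *$k$ spare ports* if $s_t\ge k$ for all $t$.

We write $u^+=\max\{u,0\}$, and $q(y)=\sum_{t\in y}q_t$ for a vector $q$ and a bundle $y$.

### B. Normative Properties

**Definition 1** (following [1])**.** A mechanism is *incentive-compatible* (IC) if truthful real-time bidding is a dominant strategy. Under truthful bidding, it is

- *reservation-aware* (RA) if $v_i(x_i)-p_i\ge g_i$ for all $i$;
- *individually rational* (IR) if $v_i(x_i)-p_i\ge0$ for all $i$;
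- *budget-balanced* (BB) if $\sum_ip_i\ge0$;
- *no-subsidy* (NS) if $p_i\ge0$ for all $i$.

Our mechanism has these properties for every outcome of its random choices. Our impossibility results cover a larger class.

**Definition 2.** A randomized mechanism is *admissible* if truthful bidding maximizes expected utility for all bids of the other EVs, and RA and NS hold with probability one.

RA and NS imply $v_i(x_i)\ge g_i$. The *constrained-efficient welfare* of [1] is
$$W^*=\max\Big\{\sum_iv_i(y_i):\ y\text{ is feasible and }v_i(y_i)\ge g_i\text{ for all }i\Big\}.$$
It is the most that a fully informed operator could achieve under RA and NS, using all $N$ ports. Let $W^0=\sum_iv_i(x_i^0)$, and let $W$ be the welfare of the mechanism.

**Definition 3.** Fix $N,T,k$ and $R\ge1$. A mechanism has *ratio* $R$ if $\mathbb E[W]\ge W^*/R$ on every instance with $k$ spare ports. It has *gain ratio* $R$ if on every such instance
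$$\mathbb E[W]-W^0\ge (W^*-W^0)/R.$$

Gain ratio $R$ implies ratio $R$. We prove our guarantee for the stronger notion and our lower bounds for the weaker one.

**Remark 2.** Against the unconstrained optimum, RA and NS alone can limit welfare to about a $k/N$ share. Take one slot, $N-k$ holders with tiny positive values who paid nothing, and $N$ newcomers of value 1. The benchmark $W^*$ isolates the additional loss caused by private information.

### C. Outline

For $1\le k\le N$, define $\Lambda\ge1$ and three related quantities by
$$(\Lambda-1)e^{\Lambda}=\frac{N-k}{k},\qquad \delta=e^{-\Lambda},\qquad \ell=\ln(2NT),\qquad \gamma=\frac{N\ell}{k^2}.$$
Then $\Lambda=\Theta(\ln(2N/k))$ and
$$\delta(N-k)=(\Lambda-1)k.\tag{1}$$
We set $C_0=3600$, which we have not optimized. All constants hidden in the bounds below are absolute. Table I summarizes the results.

**Table I.** Bounds on the ratio.

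| Mechanism | Section | Conditions | Ratio |
|---|---|---|---|
| Any admissible | III-A | $k=0$, $T\ge4$ | $\ge2^{\lfloor T/4\rfloor}$ |
| Any admissible | III-B | $k\ge1$, $T\ge2$ | $\ge\Lambda-N/(k(T-1))$ |
| Any admissible | III-C | interruptible, $T\ge N^2$, $k\ge C_0\ell$ | $\Omega(\gamma)$ |
| Trade-in | IV | $k\ge C_0\ell$ | $\le\Lambda+O(\Lambda\min\{1,\sqrt\gamma\}+\gamma)$ |

## III. Three Impossibility Results

### A. No Spare Ports

**Example 1.** A valuable rearrangement requires two EVs, who paid nothing, to move to slots $a$ and $b$. Both prefer $a$. A *flexible* EV also accepts $b$, while a *rigid* EV does not. If the operator always rearranges when exactly one is rigid, then each of two flexible EVs can obtain $a$ by claiming to be rigid. They cannot both have it. So in one of the two cases with a single rigid EV, the rearrangement happens with probability at most $1/2$.

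Two-slot sessions can link many such pairs, and the losses then multiply.

**Theorem 1.** *Let $k=0$, $N\ge1$, and $T\ge4$. Every admissible mechanism has ratio at least $2^{\lfloor T/4\rfloor}$, even if no EV holds or needs more than two consecutive slots.*

### B. Many Spare Ports

Suppose that holders have booked the whole day. Each could give up a privately known number of slots but prefers to give up fewer. Asking for a little wastes flexibility, and asking for a lot is often refused. Optimizing this conflict gives the following bound.

**Theorem 2.** *Let $1\le k\le N$ and $T\ge2$. Every admissible mechanism has ratio at least $\Lambda-N/(k(T-1))$.*

### C. Few Spare Ports

With interruptible sessions, reservations can overlap so that every feasible rearrangement moves either very few EVs or nearly all of them. The spare ports absorb only $O(k^2/\ln T)$ exceptions. A small group of rigid EVs can then block the large rearrangement.

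**Theorem 3.** *In the interruptible model with $T\ge N^2$ and $C_0\ell\le k\le N$, every admissible mechanism has ratio $\Omega(\gamma)$.*

**Remark 3.** The proofs of Theorems 2 and 3 draw types independently and use incentive constraints only after averaging over the other EVs. Both bounds therefore also hold for Bayesian incentive compatibility with a known prior, with expected welfare compared to $\mathbb E[W^*]$.

## IV. Posted-Price Mechanism

### A. Interpretation

Suppose that an EV paid 2 for a session whose price is now 10. The operator may refund the 2 but may not pay out the appreciation of 8. It can offer the appreciation as a credit toward another session. A full credit, however, lets her take a session priced at 8 for free even if one priced at 1 would serve her almost as well. A small credit may leave her unwilling to move. We therefore credit a random share of the appreciation.

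### B. A Trade-In Menu

Consider an EV with reservation $(x^0,p^0)$, valuation $v$, and guarantee $g$. Fix slot prices $q\in\mathbb R_+^T$ and a set $A$ of available bundles containing $\emptyset$ and $x^0$. Her appreciation is $a=(q(x^0)-p^0)^+$.

Draw $\theta\in[\delta,1]$ with density $1/(\Lambda\theta)$. She may **keep** her reservation for the total payment $p^0$. Alternatively, she may take a full refund and **re-select** any $y\in A$ for the total payment
$$h(y)=\big(q(y)-(1-\theta)a\big)^+.$$
She receives a utility-maximizing option. Ties are broken first toward re-selecting $x^0$, then toward other re-selections, and last toward keeping.

Define the surplus of a bundle at prices $q$ by
$$f(y)=v(y)-v(x^0)-q(y)+q(x^0).$$

**Lemma 1.** *Let $z$ be her final bundle. Then $f(z)\ge0$ for every $\theta$. Moreover, every $y\in A$ with $v(y)\ge g$ satisfies*
$$\mathbb E[f(z)]\ge\frac{f(y)-\delta\,q(x^0)}{\Lambda}.$$

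The menu thus collects a $1/\Lambda$ share of the surplus, less a small loss on reserved capacity. Spare capacity is sold at its full price, and (1) says that it exactly covers this loss.

### C. The Trade-In Mechanism

Assume $k\ge C_0\ell$, and set
$$\varepsilon=\min\{1/20,\,3\sqrt\gamma\},\qquad b=\varepsilon k,\qquad \eta=4\ell/b.$$
Add dummy EVs with no reservation and zero valuation until $n\ge N$.

1. Order the EVs uniformly at random.
2. *Survey.* The first $m=\lceil\varepsilon n\rceil$ EVs receive their reserved bundles and a full refund. Each reports $\mu_i=\max_yv_i(y)-v_i(x_i^0)$. Let $M$ be the largest report, set $\lambda=M/(NT)$, and set $X_t=0$ for all $t$.
3. For each remaining EV $i$ in order, run the following round.
   - (a) Decrease every $X_t$ by $(s_t-b)/n$.
   - (b) Let $A$ contain the bundles that fit alongside the final bundles of earlier EVs and the reservations of later EVs. Offer the trade-in menu with a fresh $\theta$ and prices
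   $$q_t=\lambda(e^\eta-1)\exp\big(\eta(X_t-\mathbf 1[t\in x_i^0])\big).$$
   - (c) If her final bundle is $z$, add $\mathbf 1[t\in z]-\mathbf 1[t\in x_i^0]$ to every $X_t$.

Step (a) releases the unreserved capacity gradually, apart from a buffer of $b$ ports. The survey only fixes the scale of prices. After it, the procedure is an instance of the general posted-price mechanism in [1].

**Proposition 1.** *For every outcome of its random choices, the trade-in mechanism is feasible and satisfies IC, RA, IR, BB, and NS.*

### D. Efficiency Guarantee

**Theorem 4.** *If $C_0\ell\le k\le N$, the trade-in mechanism has gain ratio*
$$\frac{\Lambda+8\sqrt\gamma+10\gamma/\varepsilon}{1-10\varepsilon}=\Lambda+O\big(\Lambda\min\{1,\sqrt\gamma\}+\gamma\big).$$

Let $R^*$ be the infimum of the ratios of admissible mechanisms. Theorems 2–4 give our main conclusion.

**Corollary 1.**

*(i) If $k^2/(N\ln(2NT))\to\infty$ and $kT/N\to\infty$, then $R^*=(1+o(1))\Lambda$. This holds for every bundle family, including the contiguous model.*

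*(ii) In the interruptible model with $T\ge N^2$ and $C_0\ell\le k\le N$,*
$$R^*=\Theta\Big(\ln\frac{2N}{k}+\frac{N\ln T}{k^2}\Big).$$

*The trade-in mechanism attains both bounds, even as gain ratios.*

Since $R^*$ is nonincreasing in $k$, part (ii) gives the square-root threshold stated in Section I-D. Table II evaluates part (i).

**Table II.** Optimal guarantee in the limit of Corollary 1(i).

| Share withheld, $k/N$ | 1% | 5% | 10% | 20% | 50% |
|---|---|---|---|---|---|
| Share recovered, $1/\Lambda$ | 27.6% | 39.6% | 47.6% | 58.2% | 78.2% |

For comparison, selling only the spare ports can recover as little as a $k/(N-k)$ share of the gain when $k\le N/2$. This happens when $N-k$ holders of one slot want to swap with $N-k$ holders of another.

## V. Conclusions

The cost of combining incentive compatibility, reservation awareness, and no subsidy depends on how fully the station is booked. Without spare ports it is exponential in the horizon. In the limit of Corollary 1(i) it is $\Lambda$, and no admissible auction improves on posted prices with trade-in credits.

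Our constants are too large to give a guarantee for small stations, and the mechanism needs a random query order. We also proved the square-root lower bound only for interruptible sessions. Whether far fewer spare ports suffice for contiguous sessions remains open.

## Appendix

### A. Hiding Flexibility

In Appendices B and D, we specify a valuation by listing some bundles with values. Every bundle is worth the largest value of a listed bundle that it contains, or zero if it contains none. The number $\beta>0$ will tend to zero.

A *passive* EV has reserved one slot at price zero and lists only that slot, at value $\beta$. By RA and NS, she always retains it.

**Lemma 2.** *Consider an EV with $p^0=0$ and two types. The rigid type lists $x^0$ and $y$ at value $\beta$. The flexible type lists $x^0$ and $y'$ at value $\beta$, and $y$ at value $2\beta$. Fix the other bids, and let $P^{\rm r}$ and $P^{\rm f}$ be the probabilities that her bundle contains $y$ under the two types. In an admissible mechanism, $P^{\rm f}\ge P^{\rm r}$.*

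*Proof.* By RA and NS, the rigid type always obtains value $\beta$ and pays zero. A flexible EV who reports rigid therefore obtains expected utility $\beta(1+P^{\rm r})$. By NS, the truth gives her at most $\beta(1+P^{\rm f})$. ∎

### B. Proof of Theorem 1

Form $B=\lfloor T/4\rfloor$ disjoint blocks of four consecutive slots $a_j,b_j,c_j,d_j$, indexed modulo $B$. Each of these slots has $N-1$ passive EVs. Each block has three more EVs, all of whom paid zero.

- $L_j$ holds $\{a_j,b_j\}$. She lists it at $\beta$ and lists $\{c_{j+1},d_{j+1}\}$ at 1.
- $P_j$ holds $\{c_j\}$, and $Q_j$ holds $\{d_j\}$. Each is rigid or flexible as in Lemma 2, with $y=\{a_j\}$ and $y'=\{b_j\}$.

Consider profiles in which each pair $(P_j,Q_j)$ is in state ff, rf, or fr. In each of them all $3B$ EVs can move, so $W^*\ge B$.

Under RA and NS, each of these EVs receives a listed bundle. Together they need all $4B$ remaining units in the blocks, so each receives exactly one listed bundle there. If $P_j$ or $Q_j$ moves, then $L_j$ must move. If $L_j$ moves, then both $P_{j+1}$ and $Q_{j+1}$ must move. Hence either all of them move or none does.

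Let $\phi$ be the probability that all move. Fix all blocks except $j$. In state rf, $P_j$ receives $a_j$ with probability $\phi(\mathrm{rf})$. By Lemma 2, she receives it with at least this probability in state ff. The same argument applies to $Q_j$. In state ff these two events are disjoint, and each implies that all move. Thus
$$\phi(\mathrm{ff})\ge\phi(\mathrm{rf})+\phi(\mathrm{fr}).$$
Applying this to each block in turn shows that $\phi$ sums to at most 1 over $\{\mathrm{rf},\mathrm{fr}\}^B$. Some profile therefore has $\mathbb E[W]\le B2^{-B}+O(\beta NT)$. Let $\beta\to0$. ∎

### C. Proof of Theorem 2

*Instance.* Let $H=T-1$. For each slot $t\ge2$, there are $N$ newcomers without reservations who value a bundle at 1 if it contains $t$, and at zero otherwise. There are also $N-k$ holders with $x^0=[T]$ and $p^0=\beta$.

For a bundle $y$ containing slot 1, define $j(y)\in\{0,\dots,H\}$ so that $[T-j(y)]$ is the longest prefix contained in $y$. A holder of type $c=(c_1,\dots,c_H)$ values $y$ at $\beta(1+c_{j(y)})$, where $c_0=1$. Bundles without slot 1 are worth zero. Her guarantee is $\beta$, so she must receive a bundle with $1\in y$ and $c_{j(y)}\ge0$.

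Fix $\zeta\in(0,1/2)$ and draw the holders' types independently as follows. First draw $d\in\{0,\dots,H\}$ with
$$\Pr(d\ge j)=\min\{1,\delta H/j\},\qquad j=1,\dots,H.$$
For $1\le j\le d$, draw $c_j$ independently and uniformly from $[\zeta^j,2\zeta^j]$. For $j>d$, set $c_j=-\zeta^T$.

*Benchmark.* We have
$$\mathbb E[d]\ge\int_0^H\min\{1,\delta H/u\}\,du-1=\delta H(1+\Lambda)-1.$$
Give each holder the prefix $[T-d]$ and fill slots $2,\dots,T$ with newcomers. By (1),
$$\mathbb E[W^*]\ge kH+(N-k)\mathbb E[d]\ge\Lambda^2kH-N.\tag{2}$$

*Mechanism.* Fix a holder. Let $U(c)$ be her expected truthful utility, and let $\xi_j(c)$ be the probability that her bundle has $j(y)=j$. Both are averaged over the other holders and the mechanism's randomness. Incentive compatibility gives
$$U(c')\ge U(c)+\beta\sum_{j=1}^H\xi_j(c)(c'_j-c_j).$$
It follows that $|U(c)-U(c')|\le\beta\|c-c'\|_\infty$. It also follows that $U$ is convex in $c_j\in[\zeta^j,2\zeta^j]$, with derivative $\beta\xi_j$ almost everywhere.

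Write $\bar\xi_j(d)=\mathbb E[\xi_j(c)\mid d]$. For $1\le j\le d$, integration over $c_j$ gives
$$\beta\zeta^j\,\bar\xi_j(d)=\mathbb E\big[U(2\zeta^j,c_{-j})-U(\zeta^j,c_{-j})\mid d\big].$$
Replace $c_{j+1},\dots,c_d$ by $-\zeta^T$. This changes each coordinate by at most $3\zeta^{j+1}$ and produces the distribution of types conditional on $d=j$. Hence $|\bar\xi_j(d)-\bar\xi_j(j)|\le6\zeta$. Using this for both $d$ and $H$ yields
$$\bar\xi_j(d)\le\bar\xi_j(H)+12\zeta.$$

For $j>d$, RA and NS force $\bar\xi_j(d)=0$. Since $\sum_j\bar\xi_j(H)\le1$, the expected number of slots she gives up is at most
$$\sum_{j=1}^Hj\Pr(d\ge j)\big(\bar\xi_j(H)+12\zeta\big)\le\delta H(1+12H\zeta).$$
Every newcomer who obtains value occupies a unit in slots $2,\dots,T$. Therefore
$$\mathbb E[W]\le kH+(N-k)\delta H(1+12H\zeta)+2N\beta.$$
By (1), the right side tends to $\Lambda kH$ as $\beta,\zeta\to0$. Comparison with (2) proves the theorem. ∎

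### D. Proof of Theorem 3

The hypotheses imply $T\ge e^{10}$ and $\ell=\Theta(\ln T)$. Set
$$J=\lfloor(\ln T)/10\rfloor,\qquad V=\lceil33k^2/J\rceil.$$
Then $1\le J\le k$, $V\ge33k$, and $N/V=\Theta(\gamma)$. If $N<32V$, then $\gamma=O(1)$ and there is nothing to prove. Assume $N\ge32V$, and let $L=2(N-k)\in[N,2N]$.

**Lemma 3.** *There are vectors $\sigma^1,\dots,\sigma^{T-1}\in\{\pm1\}^L$, each summing to zero and with $\sigma^2=-\sigma^1$, such that every $S\subseteq[L]$ with $V\le|S|\le L-V$ has $\sum_{i\in S}\sigma_i^t>k$ for some $t$.*

*Proof.* Fix any $\sigma^1=-\sigma^2$ summing to zero. Draw each other vector independently by choosing a uniform perfect matching of $[L]$ and giving each pair opposite signs, oriented by an independent fair coin.

Fix $S$ and one random vector. Let $\nu=\min\{|S|,L-|S|\}$, and let $K$ count the pairs with exactly one element in $S$. Then $K\le\nu$ and
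$$\mathbb E[K]=\frac{|S|(L-|S|)}{L-1}\ge\frac\nu2.$$
So $K\ge\nu/4\ge V/4$ with probability at least $1/3$.

Given such a matching, the sum over $S$ is a sum of $K\ge J$ independent signs. Split them into $J$ groups, each of size at least $K/(2J)$. A sum $Y$ of $u$ independent signs has $\mathbb E[Y^2]=u$ and $\mathbb E[Y^4]\le3u^2$. The Paley–Zygmund inequality and symmetry give $\Pr(Y\ge\sqrt u/2)\ge3/32$. Thus, with probability at least $(3/32)^J\ge T^{-1/4}$, the total is at least
$$\sqrt{JK/8}\ge\sqrt{JV/32}>k.$$
The probability that some $S$ fails is at most $2^L\exp(-(T-3)T^{-1/4}/3)$. This is below 1 because $L\le2\sqrt T$ and $T\ge e^{10}$. ∎

*Instance.* There are $L$ active EVs, all of whom paid zero. Define the nonempty bundles
$$x_i^0=\{t<T:\sigma_i^t=-1\},\qquad y_i=\{t<T:\sigma_i^t=1\}.$$
Each slot $t<T$ has $N-k$ reservations. Slot $T$ is reserved by $N-8V$ passive EVs.

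Half of the active EVs are *urgent*, and list $x_i^0$ at $\beta$ and $y_i$ at 1. The other half are *ordinary*, and have the types of Lemma 2 with $y=y_i\cup\{T\}$ and $y'=y_i$. Each ordinary EV is independently rigid with probability $\varphi=8V/L\le1/4$.

*Benchmark.* The expected number of rigid EVs is $4V$, so there are at most $8V$ with probability at least $1/2$. In that case it is feasible to give $y_i\cup\{T\}$ to every rigid EV and $y_i$ to every other active EV. Hence $\mathbb E[W^*]\ge L/4$.

*Mechanism.* Let $S$ consist of the rigid EVs whose bundles contain $y_i\cup\{T\}$ and the other active EVs whose bundles contain $y_i$. By RA and NS, each active EV outside $S$ receives a superset of $x_i^0$. The load on slot $t<T$ is therefore at least $N-k+\sum_{i\in S}\sigma_i^t$. By Lemma 3, either $|S|<V$ or $|S|>L-V$.

Average the probabilities in Lemma 2 over the other EVs' types. At most $8V$ active EVs receive slot $T$, so $(1-\varphi)\sum_iP_i^{\rm f}\le8V$, where the sum is over ordinary EVs. By Lemma 2, the expected number of rigid EVs in $S$ is
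$$\varphi\sum_iP_i^{\rm r}\le\frac{8V\varphi}{1-\varphi}\le11V\varphi.$$
If $|S|>L-V$ and at least $2V$ EVs are rigid, then at least $V$ rigid EVs lie in $S$. The Markov and Chernoff inequalities give
$$\Pr(|S|>L-V)\le11\varphi+e^{-V/2}\le12\varphi,$$
where we used $e^{-V/2}\le e^{-\ell}\le1/L$. Consequently,
$$\mathbb E[W]\le V+12\varphi L/2+O(\beta N)=49V+O(\beta N).$$
As $\beta\to0$, the ratio is at least $L/(196V)=\Omega(\gamma)$. ∎

### E. Proof of Lemma 1

If $q(x^0)\le p^0$, then $h=q$, and re-selecting $x^0$ is at least as good as keeping. So $z$ maximizes $f$ over $A$, and $f(z)\ge f(y)^+$. Both claims follow because $\Lambda\ge1$.

Otherwise $q(x^0)=p^0+a$ with $a>0$. The advantage of re-selecting any bundle $y$ over keeping is
$$u(y)=v(y)-h(y)-g=\min\{v(y)-g,\ f(y)-\theta a\}.$$
If she keeps, then $f(z)=0$. If she re-selects, then $u(z)\ge0$ and $f(z)\ge\theta a+u(z)$. This proves the first claim.

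Now fix $y\in A$ with $v(y)\ge g$. Whenever $\theta a\le f(y)$, we have $u(y)\ge0$, so she re-selects. Also, $h(y)\le q(y)$ gives $u(y)\ge f(y)-a$. Therefore
$$f(z)\ge\theta a\,\mathbf 1[\theta a\le f(y)]+(f(y)-a)^+.$$
Taking expectations,
$$\mathbb E[f(z)]\ge\frac{(\min\{f(y),a\}-\delta a)^+}{\Lambda}+(f(y)-a)^+\ge\frac{f(y)-\delta a}{\Lambda}.$$
Finally, $a\le q(x^0)$. ∎

### F. Proof of Proposition 1

By the definition of $A$, the final bundles of queried EVs and the reservations of the others are always jointly feasible. In particular, $A$ contains $\emptyset$ and $x_i^0$.

A surveyed EV's outcome does not depend on her report. Every other EV receives her best option from a menu that does not depend on her report. This proves IC.

A surveyed EV has utility $v_i(x_i^0)\ge\max\{g_i,0\}$. Every other EV can obtain $g_i$ by keeping and zero by re-selecting $\emptyset$. This proves RA and IR. All total payments are nonnegative, which proves NS and BB. ∎

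### G. Proof of Theorem 4

The choice of parameters and $C_0\ell\le k\le N$ give
$$\varepsilon^2k\ge9\ell,\qquad \eta\le\varepsilon,\qquad \varepsilon\ge1/N,\qquad \ell\le\gamma k.\tag{3}$$
Let $G=W^*-W^0$, and define $\mu_i$ for all EVs as in the survey. Any single EV can move to her favorite bundle on a spare port. Hence $\mu_i\le G$ for all $i$, and $M\le G$.

Let $\Psi=\sum_te^{\eta X_t}$. The prices are chosen so that step (c) changes $\lambda\Psi$ by exactly $q(z)-q(x_i^0)$.

**Step 1: With high probability, every bundle stays available.** Let $\mathcal E$ be the event that at most $b/2-1$ EVs have $\mu_i>M$. If it fails, the survey missed the $\lfloor b/2\rfloor$ EVs with the largest $\mu_i$, with ties ordered in a fixed way. By (3),
$$\Pr(\mathcal E^c)\le e^{-\varepsilon(b/2-1)}\le e^{-4\ell}.$$

The current load on slot $t$, including outstanding reservations, is at most $N-b+X_t$. So it suffices to show that $X_t\le b-1$ throughout on $\mathcal E$.

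If $M=0$, all prices are zero, and every EV with $\mu_i=0$ re-selects her own bundle. Then $X_t\le b/2-1$.

Suppose $M>0$. Initially $\Psi=T$, and step (a) decreases $\Psi$. An EV with $\mu_i>M$ multiplies $\Psi$ by at most $e^\eta$. For any other EV, Lemma 1 gives
$$q(z)-q(x_i^0)\le v_i(z)-v_i(x_i^0)\le M.$$
She thus increases $\Psi$ by at most $NT$, and does not increase it if $z=\emptyset$. At most $NT$ EVs receive nonempty bundles. On $\mathcal E$, therefore,
$$\Psi\le e^{\eta(b/2-1)}(T+N^2T^2)\le e^{\eta(b/2-1)+2\ell}=e^{\eta(b-1)},$$
which gives $X_t\le b-1$.

**Step 2: Accounting for welfare.** Index each round by the number $r$ of unqueried EVs, including the current one. Let $F_r\ge0$ be the current EV's surplus $f(z)$, and let $D_r\ge0$ be the decrease of $\lambda\Psi$ in step (a). Her gain in value equals $F_r$ plus the change of $\lambda\Psi$ in step (c). Telescoping and using $\lambda T\le G/N$,
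$$W-W^0\ge\sum_r(F_r+D_r)-G/N.\tag{4}$$

After step (a), put $\pi_t=\lambda(e^\eta-1)e^{\eta X_t}$. Since $\eta\ge e^{-\eta}(e^\eta-1)$ and $s_t-b\ge(1-\varepsilon)s_t$,
$$D_r=\lambda\sum_te^{\eta X_t}\big(e^{\eta(s_t-b)/n}-1\big)\ge\frac{1-2\varepsilon}{n}\sum_t\pi_ts_t.\tag{5}$$

**Step 3: Comparison with the benchmark.** Fix an allocation $y^*$ attaining $W^*$. Let $\kappa=(1-\delta)e^{-\eta}$, and define
$$w_i=v_i(y_i^*)-v_i(x_i^0),\qquad \alpha_{it}=\mathbf 1[t\in y_i^*]-\kappa\,\mathbf 1[t\in x_i^0].$$
Then $\sum_iw_i=G$. Also $\sum_iw_i^+\le NTG$, because $w_i\le G$ and $w_i>0$ requires $y_i^*\ne\emptyset$.

The prices offered to EV $i$ satisfy $q(y_i^*)\le\pi(y_i^*)$ and $q(x_i^0)=e^{-\eta}\pi(x_i^0)$. If she is queried in round $r$ and $\mathcal E$ holds, Lemma 1 gives
$$\mathbb E_\theta[F_r]\ge\frac1\Lambda\Big(w_i-\sum_t\pi_t\alpha_{it}\Big).\tag{6}$$

Using feasibility of $y^*$, $1-\kappa\le\delta+\eta$, (1), $s_t\ge k$, and $\eta N=4\gamma k/\varepsilon$, we obtain
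$$\sum_i\alpha_{it}\le N-\kappa(N-s_t)\le s_t+\delta(N-k)+\eta N\le(\Lambda+4\gamma/\varepsilon)s_t.\tag{7}$$

**Step 4: Concentration.** We use Bernstein's inequality, which holds for sampling without replacement by [15, Theorem 4]. Suppose that $r$ numbers are sampled from $n$ numbers in $[-1,1]$ whose squares sum to at most $Q$. Their sum exceeds its mean by at least $u$ with probability at most
$$\exp\Big(-\frac{u^2}{2rQ/n+4u/3}\Big).$$

The set $I_r$ of unqueried EVs in round $r$ is a uniformly random $r$-subset. Apply the inequality to $(\alpha_{it})_i$ with $Q=2N$ and $u=4\sqrt{N\ell r/n}+6\ell$. The failure probability is at most $e^{-4\ell}$ for each slot. For $r\ge\varepsilon n$, (3) and (7) then give
$$\frac1r\sum_{i\in I_r}\alpha_{it}\le\frac{\Lambda_rs_t}{n}\ \text{ for all }t,\qquad \Lambda_r:=\Lambda+\frac{10\gamma}{\varepsilon}+4\sqrt{\frac{\gamma n}{r}},\tag{8}$$
except with probability $Te^{-4\ell}$. Let $\mathcal E_r$ be the event that both $\mathcal E$ and (8) hold.

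**Step 5: Summing the rounds.** Fix $m\le r\le n-m$. The history $\mathcal H_r$ before round $r$ determines $I_r$, $\pi$, and whether $\mathcal E_r$ holds. Given this history, the next EV is uniform in $I_r$. Let $\bar w_r$ be the average of $w_i$ over $I_r$.

Since $F_r\ge0$, the factor $1/\Lambda$ in (6) may be replaced by the smaller factor $(1-2\varepsilon)/\Lambda_r$. On $\mathcal E_r$, averaging (6) and applying (8) yields
$$\mathbb E[F_r\mid\mathcal H_r]\ge(1-2\varepsilon)\Big(\frac{\bar w_r}{\Lambda_r}-\frac1n\sum_t\pi_ts_t\Big).$$
Adding (5) cancels the prices. Off $\mathcal E_r$, we use $F_r+D_r\ge0$. Thus
$$\mathbb E[F_r+D_r]\ge\frac{1-2\varepsilon}{\Lambda_r}\,\mathbb E[\bar w_r\mathbf 1_{\mathcal E_r}].$$

We have $\mathbb E[\bar w_r]=G/n$ and $\bar w_r\le NTG/(\varepsilon n)$. By (3),
$$\mathbb E[\bar w_r\mathbf 1_{\mathcal E_r}]\ge\frac Gn\big(1-(T+1)e^{-4\ell}N^2T\big)\ge(1-\varepsilon)\frac Gn.$$

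There are at least $(1-3\varepsilon)n$ rounds with $m\le r\le n-m$. Since $\sum_{r=1}^n\sqrt{n/r}\le2n$, their values $\Lambda_r$ sum to at most $n\bar\Lambda$, where $\bar\Lambda=\Lambda+8\sqrt\gamma+10\gamma/\varepsilon$. The Cauchy–Schwarz inequality and (4) give
$$\mathbb E[W]-W^0\ge\frac{(1-\varepsilon)(1-2\varepsilon)(1-3\varepsilon)^2}{\bar\Lambda}\,G-\frac GN\ge\Big(1-9\varepsilon-\frac{\bar\Lambda}{N}\Big)\frac{G}{\bar\Lambda}.$$

Finally, $\Lambda\le\max\{2,\ln N\}\le\ell$ and $\gamma/N\le\varepsilon^2/(9k)$, so
$$\frac{\bar\Lambda}{N}\le\frac{\varepsilon^2}{9}+\frac{8\varepsilon}{3\sqrt k}+\frac{10\varepsilon}{9k}\le\varepsilon.$$
The mechanism therefore has gain ratio $\bar\Lambda/(1-10\varepsilon)$. The asymptotic form follows from $(1-10\varepsilon)^{-1}\le1+20\varepsilon$ and $\gamma/\varepsilon\le\sqrt\gamma/3+20\gamma$. ∎
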